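# ORTHOGONAL APPROXIMATION OF RANDOM LOW RANK TENSORS: A THRESHOLD AT THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two rank-one tensors are orthogonal exactly when their components are perpendicular in some mode. We study how well this mechanism serves when many terms are needed. Fix an order $k\ge3$, and let $T$ be a sum of $r\le n^{k-1}$ outer products of independent standard Gaussian vectors in $\mathbb R^n$. Suppose that $m$ approximating terms are made orthogonal by separating them recursively, one mode at a time, with all choices depending on $T$. We prove that, with high probability and up to a power of $\log n$, the best such approximation captures the fraction
$$\min\left\{1,\ \frac{\min\{m,n\}}{r}+\frac{m}{n^{k-1}}\right\}$$
of $\|T\|_F^2$. Thus $r$ terms suffice when $r=o(n)$, whereas nearly $n^{k-1}$ are needed once $r/n$ exceeds a power of $\log n$. For arbitrary mutually orthogonal terms we prove a weaker bound on exact decompositions: for fixed $\epsilon>0$, large $n$, and $n^{1+\epsilon}\le r\le n^{k-1-\epsilon}$, the orthogonal rank of $T$ almost surely exceeds $r$ by a factor that is a positive power of $n$.

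**Key words.** orthogonal tensor approximation, orthogonal rank, overcomplete tensor, Gaussian concentration, transcendence degree

**AMS subject classifications.** 15A69, 41A46, 60B20

## 1. Introduction.

Given matrices $A_\ell=[\mathbf a_1^{(\ell)},\ldots,\mathbf a_r^{(\ell)}]$, $\ell=1,\ldots,k$, write
$$[\![A_1,\ldots,A_k]\!]:=\sum_{i=1}^r\mathbf a_i^{(1)}\otimes\cdots\otimes\mathbf a_i^{(k)}. \tag{1.1}$$
This is the general tensor of order $k$ and rank at most $r$. We call $\mathbf a_i^{(\ell)}$ the mode-$\ell$ component of the $i$th term. For $k\ge3$ such tensors need not form a closed set, so a best approximation by them may not exist [6]. Existence is restored if the terms are required to be mutually orthogonal [18].

Wang and Chu [16] treat the case of two terms. They use the fact that orthogonality then amounts to perpendicularity in a single mode $s$, and they adapt the high-order power method to that constraint. Many schemes with more terms rest on the same mechanism. Some keep one or several factor matrices orthonormal [4, 9, 17]. Some take all components from one orthonormal basis per mode [10, 13]. Others apply the singular value decomposition to one mode after another [1].

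How many terms does orthogonality cost? Every $n\times\cdots\times n$ tensor is the sum of its $n^{k-1}$ fibers, so its orthogonal rank $\operatorname{rank}_\perp(T)$, the least number of mutually orthogonal rank-one terms with sum $T$, is at most $n^{k-1}$. Zeng [18] gives conditions under which the orthogonal rank is strictly larger than the rank. Quantitative lower bounds come from the nuclear norm, through
$$\operatorname{rank}_\perp(T)\ge \|T\|_*^2/\|T\|_F^2; \tag{1.2}$$
see [12]. For example, the tensor of $N\times N$ matrix multiplication has nuclear norm $N^3$ [7], hence orthogonal rank $N^3$, while its rank is $O(N^{2.38})$ [3]. Such examples depend on heavy cancellation among the terms of a short decomposition. If the components in (1.1) are random, the terms are almost orthogonal already, and the right side of (1.2) is at most $(1+o(1))r$. A direct comparison of dimensions also yields only a bound of order $r$. We know of no published superlinear bound for random or generic tensors of rank $r$.

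This paper shows that orthogonality is nevertheless expensive for these tensors as soon as $r$ is somewhat larger than $n$. Our first theorem covers every family obtained by using the one-mode separation of [16] recursively, which includes all the schemes just listed. It determines the optimal objective value up to logarithmic factors, for all numbers of terms at once. Our second theorem drops the recursive structure and gives a polynomial gap between rank and orthogonal rank for almost every tensor (1.1) in a wide range of $r$. A related threshold, at $1+k(n-1)$ generic states, occurs in the work of Walgate and Scott [15] on unambiguous local discrimination of quantum states. Their result does not concern the length of a decomposition.

Section 2 defines recursive orthogonality and states the two theorems. The first is proved in Section 3 by replacing, one mode at a time, an adaptively restricted tensor with a fresh random one. The second is proved in Section 4 by sampling terms and counting algebraically independent parameters.

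## 2. Orthogonal rank-$m$ approximation.

Throughout, tensors are real and $k\ge3$ is fixed. The letters $c,C$ denote positive constants that depend only on $k$ and may change from line to line. Approximating terms lie in the same space as the tensor being approximated.

If $H_1,\ldots,H_m$ are orthonormal rank-one tensors, the optimal coefficients are $\lambda_j=\langle T,H_j\rangle$, and
$$\Big\|T-\sum_j\lambda_jH_j\Big\|_F^2=\|T\|_F^2-\sum_j\lambda_j^2 .$$
The objective to be maximized is therefore $\sum_j\lambda_j^2$.

**2.1. Recursive orthogonality.** Call a finite family of unit rank-one tensors *recursively orthogonal* if one of the following holds.

- It has at most one member.
- It splits into two nonempty recursively orthogonal families such that, for some mode $s$, every mode-$s$ component in the first is perpendicular to every mode-$s$ component in the second.

The mode may change from one split to the next, and a mode may be used any number of times. Such a family is orthonormal, and its subfamilies are again recursively orthogonal.

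For two members this is exactly the constraint of [16]. A family with one orthonormal factor matrix is recursively orthogonal, and so is the output of the algorithm in [1]. So is an orthonormal family in which any two components of the same mode are parallel or perpendicular, as in [10, 13]: choose a mode whose components are not all parallel and split off one parallel class. There are also orthonormal families of rank-one tensors that are not recursively orthogonal [2].

For $T\ne0$, define
$$\Phi_m(T):=\frac1{\|T\|_F^2}\sup\sum_j\langle T,H_j\rangle^2,$$
where the supremum is over recursively orthogonal families with at most $m$ members. The corresponding optimal relative error is $\sqrt{1-\Phi_m(T)}$.

**2.2. Random tensors of low rank.** Let $T=[\![A_1,\ldots,A_k]\!]$, where the $A_\ell\in\mathbb R^{n\times r}$ have independent standard Gaussian entries and $1\le r\le n^{k-1}$. Put
$$g(m):=\min\left\{1,\ \frac{\min\{m,n\}}{r}+\frac{m}{n^{k-1}}\right\}.$$

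THEOREM 2.1. *With probability tending to one as $n\to\infty$, uniformly in $r$,*
$$c\,g(m)\le\Phi_m(T)\le C(\log n)^{2k+3}g(m)\qquad\text{for all }m\ge1. \tag{2.1}$$
*Moreover, if $r=o(n)$, then $\Phi_r(T)\to1$ in probability.*

For instance, take $r=\lceil n(\log n)^{2k+4}\rceil$. The tensor is a sum of $n^{1+o(1)}$ rank-one terms. Yet its best recursively orthogonal approximation with at most $n^{k-1}/(\log n)^{2k+4}$ terms has relative error tending to one.

The second theorem places no restriction on the way in which orthogonality is achieved.

THEOREM 2.2. *Let $1\le r\le n^{k-1}$. If the entries of $A_1,\ldots,A_k\in\mathbb R^{n\times r}$ are algebraically independent over $\mathbb Q$, as they are almost surely, then $T=[\![A_1,\ldots,A_k]\!]$ satisfies*
$$1+\frac{\operatorname{rank}_\perp(T)}{r}\ \ge\ c\,\min\left\{\frac rn,\ \left(\frac{n^{k-1}}{r}\right)^{\frac1{k(k-1)}}\right\}. \tag{2.2}$$

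For $k=3$, $r=\lceil n^{8/7}\rceil$, and large $n$, this gives $\operatorname{rank}_\perp(T)\ge c\,r^{9/8}$. The exponent is smaller than the one supplied by matrix multiplication, but the bound holds for almost every choice of components.

## 3. Bounds on objective values.

In this section $n$ is sufficiently large in terms of $k$, and
$$L:=\log n,\qquad p:=3k^2L^2\le n.$$
A *format* is a tuple $N=(N_1,\ldots,N_k)$ of integers between $1$ and $n$. Write $|N|=\prod_\ell N_\ell$, and compare formats coordinatewise. Let $T_N$ be the tensor (1.1) formed from independent standard Gaussian matrices $A_\ell\in\mathbb R^{N_\ell\times r}$. The number $r$ is the same for all formats.

For $d\le N$ and matrices $U_\ell\in\mathbb R^{N_\ell\times d_\ell}$ with orthonormal columns, the tensor
$$T_N|_U:=[\![U_1^\top A_1,\ldots,U_k^\top A_k]\!]$$
is a *restriction* of $T_N$ of format $d$. For fixed $U$ it is distributed as $T_d$. The difficulty is that the subspaces arising in an optimal approximation depend on the data.

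**3.1. Preparatory lemmas.** We use two standard inequalities. The first is the matrix Chernoff bound [14]. If $W_i$ are independent positive semidefinite $D\times D$ matrices with $\|W_i\|_2\le R$ and $\|\sum_i\mathbb EW_i\|_2\le\mu$, then
$$\mathbb P\Big(\Big\|\sum_iW_i\Big\|_2\ge\tau\Big)\le D(e\mu/\tau)^{\tau/R}\qquad(\tau\ge e\mu). \tag{3.1}$$
The second is Gaussian concentration [11]. If $G$ is standard Gaussian, $\varphi$ is $\Lambda$-Lipschitz with $\Lambda>0$, and $\mu$ is a median of $\varphi(G)$, then
$$\mathbb P(\varphi(G)>\mu+\Lambda z)\le e^{-z^2/2}\qquad(z\ge0). \tag{3.2}$$

Let $\|S\|_\sigma$ denote the largest inner product of $S$ with a unit rank-one tensor.

LEMMA 3.1. *Fix a format $N$ and a mode $\ell$. Put $D=|N|/N_\ell$, and let $M$ be the $D\times r$ matrix with columns $\mathbf y_i=\bigotimes_{j\ne\ell}\mathbf a_i^{(j)}$. Then*
$$\|M\|_2^2\le Cp^k(r+D)\qquad\text{and}\qquad\|T_N\|_\sigma^2\le Cp^kn(r+D),$$
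*except with probabilities at most $e^{-p}$ and $2e^{-p}$, respectively.*

*Proof.* All entries of the factor matrices have square at most $4p$, except with probability $2kn^ke^{-2p}\le e^{-p}/2$. In that case $\|\mathbf y_i\|^2\le R:=(4p)^{k-1}D$ for all $i$. Let $W_i=\mathbf y_i\mathbf y_i^\top$ if $\|\mathbf y_i\|^2\le R$, and $W_i=0$ otherwise. Since $\mathbb E\,\mathbf y_i\mathbf y_i^\top=I$, we may apply (3.1) with $\mu=r$ and $\tau=e^2r+2pR$. The resulting probability is at most $De^{-2p}\le e^{-p}/2$. This proves the first bound.

Given $M$, the inner product of $T_N$ with a fixed unit rank-one tensor is centered Gaussian with variance at most $\|M\|_2^2$. Choose a $1/(2k)$-net with at most $(5k)^n$ points on each of the $k$ unit spheres. By multilinearity, $\|T_N\|_\sigma$ is at most twice the largest absolute inner product with an outer product of net points. A union bound gives $\|T_N\|_\sigma^2\le Cn\|M\|_2^2$, except with probability $e^{-p}$. □

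The next lemma bounds what can be gained by choosing one subspace after seeing the data. Its proof is the usual combination of concentration with a net, as in Milman's proof of Dvoretzky's theorem; see [11].

LEMMA 3.2. *Let $1\le a\le b\le n$, and let $A\in\mathbb R^{b\times r}$ and $G\in\mathbb R^{a\times r}$ be standard Gaussian. Suppose that $\varphi:\mathbb R^{a\times r}\to\mathbb R$ is $\Lambda$-Lipschitz in the Frobenius norm and that $\mu$ is a median of $\varphi(G)$. Except with probability $e^{-p}$,*
$$\sup_{U^\top U=I_a}\varphi(U^\top A)\le\mu+C\Lambda\sqrt{naL}.$$

*Proof.* The admissible matrices $U$ contain an $n^{-k}$-net in the operator norm with at most $(3n^k)^{na}$ points. For each net point, $U^\top A$ is distributed as $G$. Apply (3.2) with
$$z^2=2na\log(3n^k)+4p\le CnaL.$$
The bound $\varphi(U^\top A)\le\mu+\Lambda z$ then holds on the whole net, except with probability $e^{-2p}$. As in Lemma 3.1, $\|A\|_F^2\le4pn^k$ except with probability $e^{-p}/2$. Passing to a nearest net point therefore changes $\varphi$ by at most $\Lambda n^{-k}\|A\|_F\le\Lambda$. □

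**3.2. Cutting one mode.** Put $\kappa(N):=\min_\ell|N|/N_\ell$, and call $N$ *terminal* if $\kappa(N)\le2^kr$. By Lemma 3.1 we can fix a number $\theta>0$, with $\theta^2=Cp^knr$, such that
$$\mathbb P(\|T_N\|_\sigma>\theta)\le2e^{-p}\qquad\text{for every terminal }N. \tag{3.3}$$

To avoid tracking the number of terms, we discount each coefficient by $\theta$. For a tensor $S$ of any format, define
$$W(S):=\sup\Big(\sum_j\big(|\langle S,H_j\rangle|-\theta\big)_+^2\Big)^{1/2},$$
where the supremum is over recursively orthogonal families of any size. This functional has four properties.

1. It is $1$-Lipschitz in the Frobenius norm, by Bessel's inequality.
2. It vanishes when $\|S\|_\sigma\le\theta$.
3. It does not increase under restriction, because isometric embeddings of the modes preserve recursive orthogonality.
4. If $S$ has more than one entry, then
$$W(S)^2\le\sup\big(W(S')^2+W(S'')^2\big). \tag{3.4}$$
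Here $S'$ and $S''$ range over the restrictions of $S$, in a single mode, to a nonzero proper subspace $V$ and to $V^\perp$.

To verify (3.4) for a family with at least two members, take its first split and let $V$ be spanned by the mode-$s$ components of the first part. For a single member, let $V$ be the line through its component in any mode of dimension at least two.

For $d\le N$, introduce the random variable
$$f(N,d):=\sup_U\frac{W(T_N|_U)}{\sqrt{r|d|}},$$
where the supremum is over restrictions of format $d$. If $S$ has format $d$, the formats $d',d''$ in (3.4) satisfy $|d'|+|d''|=|d|$. Hence, for every realization of $T_N$ and whenever $|d|>1$,
$$f(N,d)\le\max\{f(N,d'):\ d'\text{ arises from }d\text{ by lowering one coordinate}\}. \tag{3.5}$$

Thus a split costs nothing in this normalization. We pay only when we replace a restricted factor matrix by a fresh Gaussian one.

LEMMA 3.3. *There is a number $\varepsilon=C(p^kLn/r)^{1/2}$ with the following property. Let $d\le N$, and let $\ell$ be a mode such that*
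$$|N|/N_\ell\ge r,\qquad N_j\le2d_j\quad\text{for all }j\ne\ell.$$
*Let $N'$ arise from $N$ by replacing $N_\ell$ with $d_\ell$. Then, for every $\tau\ge0$,*
$$\mathbb P\big(f(N,d)>\tau+\varepsilon\big)\le2\,\mathbb P\big(f(N',d)>\tau\big)+2e^{-p}.$$

*Proof.* Condition on the matrices $A_j$ with $j\ne\ell$. For $G\in\mathbb R^{d_\ell\times r}$, put
$$\varphi(G):=\frac1{\sqrt{r|d|}}\ \sup_{U_j,\ j\ne\ell}W\big([\![U_1^\top A_1,\ldots,G,\ldots,U_k^\top A_k]\!]\big),$$
with $G$ in position $\ell$. Then $f(N,d)=\sup_{U_\ell}\varphi(U_\ell^\top A_\ell)$. For an independent standard Gaussian $G$, the unconditional distribution of $\varphi(G)$ is that of $f(N',d)$.

Let $M$ be as in Lemma 3.1. Replacing $G$ with $G'$ changes the tensor inside $W$ by at most $\|(G-G')M^\top\|_F$ in Frobenius norm, whatever the $U_j$ are. So $\varphi$ has Lipschitz constant $\Lambda=\|M\|_2/\sqrt{r|d|}$. The hypotheses give
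$$r+|N|/N_\ell\le2^k|d|/d_\ell.$$
By Lemma 3.1, $\Lambda^2\le Cp^k/(rd_\ell)$ except with probability $e^{-p}$.

Let $\mu$ be the least conditional median of $\varphi(G)$. Lemma 3.2 with $a=d_\ell$ now gives $f(N,d)\le\mu+\varepsilon$, except with total probability $2e^{-p}$. If $\mu>\tau$, then $\varphi(G)>\tau$ has conditional probability at least $1/2$. Therefore $\mathbb P(\mu>\tau)\le2\,\mathbb P(f(N',d)>\tau)$. □

The dimension $d_\ell$ cancels in this estimate. The cut in mode $\ell$ may therefore be as unbalanced as one likes.

**3.3. General case.** A recursive family may use long chains of splits. We use (3.5) until some dimension has been halved and only then invoke Lemma 3.3, so that $\varepsilon$ is paid just $O(\log n)$ times.

LEMMA 3.4. *For every integer $h\ge0$ and every format $N$ with $|N|\le2^h$,*
$$\mathbb P\big(f(N,N)>kh\varepsilon\big)\le\pi_h:=2e^{-p}\,(2^{k+1}n^k)^h.$$

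*Proof.* For terminal $N$ this follows from (3.3) and property 2. That includes the case $h=0$. Let $h\ge1$, assume the assertion for $h-1$, and let $N$ be nonterminal.

Start from $d=N$ and use (3.5) repeatedly, stopping when a coordinate first drops to half its initial value or less. This gives
$$f(N,N)\le\max_{d\in\mathcal E}f(N,d).$$
Here $\mathcal E$ consists of the formats $d\le N$ for which $d_s\le N_s/2$ in exactly one mode $s$. The set $\mathcal E$ is deterministic and has at most $n^k$ elements. It suffices to prove that each $d\in\mathcal E$ satisfies
$$\mathbb P\big(f(N,d)>kh\varepsilon\big)\le2^{k+1}\pi_{h-1}. \tag{3.6}$$

Fix $d$ and its mode $s$. Since $N$ is nonterminal, Lemma 3.3 applies in mode $s$. It leads to a format $N'$ with $d\le N'\le2d$.

Suppose that $N'$ is terminal. By (3.3) and properties 2 and 3, $f(N',d)=0$ except with probability $2e^{-p}$. Hence $\mathbb P(f(N,d)>\varepsilon)\le6e^{-p}$, which implies (3.6).

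Suppose that $N'$ is nonterminal. Every format $N''$ between $d$ and $N'$ satisfies $N''\le2d$ and $\kappa(N'')\ge2^{1-k}\kappa(N')\ge r$. Lemma 3.3 therefore applies in each of the remaining modes in turn. After $k$ applications in all,
$$\mathbb P\big(f(N,d)>kh\varepsilon\big)\le2^k\,\mathbb P\big(f(d,d)>k(h-1)\varepsilon\big)+2^{k+1}e^{-p}.$$
Since $|d|\le2^{h-1}$, the induction hypothesis gives (3.6). □

*Proof of Theorem 2.1.* All asymptotic estimates below hold with probability tending to one, uniformly in $r$. Take $N=(n,\ldots,n)$, and let $M=[\mathbf y_1,\ldots,\mathbf y_r]$ be the matrix of Lemma 3.1 for $\ell=1$.

*Normalization.* By (3.2) and a union bound, all $kr$ components have squared length $(1+o(1))n$. Thus $\|\mathbf y_i\|^2=(1+o(1))n^{k-1}$ for all $i$. Given $M$, the quantity $\|T\|_F^2=\|A_1M^\top\|_F^2$ is a sum of $n$ independent variables with mean $\|M\|_F^2$ and variance at most $2\|M\|_F^4$. Chebyshev's inequality yields
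$$\|T\|_F^2=(1+o(1))\,rn^k. \tag{3.7}$$

*Upper bound.* Use Lemma 3.4 with $h=\lceil k\log_2n\rceil\le2kL$. Since $2^{k+1}\le n$,
$$\pi_h\le2\exp\big(-3k^2L^2+2k(k+1)L^2\big)\le2e^{-3L^2}.$$
Outside an event of this probability,
$$W(T)^2\le rn^k(kh\varepsilon)^2\le CL^{2k+3}n^{k+1}.$$
Consequently every recursively orthogonal family with at most $m$ members satisfies
$$\sum_j\langle T,H_j\rangle^2\le2W(T)^2+2m\theta^2\le CL^{2k+3}\big(n^{k+1}+mnr\big).$$
By Lemma 3.1, the same sum is also at most $m\|T\|_\sigma^2\le CL^{2k}mn^k$. Use the first estimate for $m\ge n$ and the second for $m<n$, and divide by (3.7). Together with $\Phi_m\le1$, this proves the upper bound in (2.1).

*Lower bound.* The normalized nonzero fibers of $T$ in one direction form a recursively orthogonal family. Keeping the $m$ longest gives
$$\Phi_m(T)\ge\min\{1,m/n^{k-1}\}. \tag{3.8}$$

Next, for $i\le\min\{r,n/2\}$, let $\mathbf q_i$ be the unit vectors produced by the Gram–Schmidt process from the $\mathbf a_i^{(1)}$. The tensors $H_i=\mathbf q_i\otimes\mathbf y_i/\|\mathbf y_i\|$ are recursively orthogonal, and
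$$\langle T,H_i\rangle=\langle\mathbf a_i^{(1)},\mathbf q_i\rangle\|\mathbf y_i\|+\sum_{j>i}\langle\mathbf a_j^{(1)},\mathbf q_i\rangle\frac{\langle\mathbf y_j,\mathbf y_i\rangle}{\|\mathbf y_i\|}.$$
The variable $\langle\mathbf a_i^{(1)},\mathbf q_i\rangle^2$ is chi-square with $n-i+1$ degrees of freedom. Given $M$ and $\mathbf a_1^{(1)},\ldots,\mathbf a_i^{(1)}$, the last sum is centered Gaussian with variance at most $\|M\|_2^2\le Cp^kn^{k-1}$. A union bound therefore gives, simultaneously for these $i$,
$$\langle T,H_i\rangle^2=(1+o(1))(n-i+1)n^{k-1}.$$
Hence $\Phi_m(T)\ge c\min\{m,n,r\}/r$ for all $m$. With (3.8), this proves the lower bound in (2.1). If $r=o(n)$, the same formula and (3.7) give $\Phi_r(T)\to1$. □

## 4. Bounds on orthogonal rank.

A general orthogonal family need not admit any split, so (3.4) is no longer available. We use a small sample of the terms instead. Orthogonality to the sample confines each term to a product of subspaces that is perpendicular to most other terms. For generic $T$ and a short decomposition, one of these subspaces must be small. Each term then has one component described by few parameters, and we show that this is impossible.

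Counting transcendence degrees is a classical method in algebraic complexity [3]. We use the following elementary fact. If a finite set $S$ is algebraically independent over a field $F$, and $F'$ has transcendence degree at most $t$ over $F$, then some subset of $S$ with at least $|S|-t$ elements is algebraically independent over $F'$.

All fields below are subfields of $\mathbb R$, and $\delta:=1/(8k)$.

**4.1. Preparatory lemmas.** We begin with decompositions in which one component of each term is prescribed. The mode of that component may vary from term to term.

LEMMA 4.1. *There is a constant $C_0=C_0(k)$ with the following property. Suppose that the entries of $A_1,\ldots,A_k\in\mathbb R^{\nu\times r}$ have transcendence degree at least $(k-\delta)r\nu$ over $F$. Suppose also that*
$$[\![A_1,\ldots,A_k]\!]=Y_1+\cdots+Y_m,$$
*where $m\ge0$ and each $Y_j$ is an outer product with at least one component in $F^\nu$. Then*
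$$\nu\le C_0(1+m/r)^k\,r^{1/(k-1)}.$$

*Proof.* Put
$$b=\lceil r^{1/(k-1)}\rceil,\qquad q=\left\lceil\frac{k(r+m)}{\delta r}\right\rceil,\qquad b_\ell=q^{k-\ell}b\quad(0\le\ell\le k).$$
It suffices to derive a contradiction from $\nu\ge2b_0$.

Choose a transcendence basis over $F$ among the entries of the $A_\ell$. It omits at most $\delta r\nu$ entries. In each $A_\ell$, at least half of the rows therefore contain at least $(1-2\delta)r$ basis entries. Keep $b_0$ such rows in each mode and discard the others.

Move all terms to one side and write the restricted identity as
$$[\![Z_1,\ldots,Z_k]\!]=0,\qquad Z_\ell\in\mathbb R^{b_0\times(r+m)}. \tag{4.1}$$
The first $r$ columns come from the $A_\ell$. Assign to each later column index a *type* $\ell$ for which that column of $Z_\ell$ has its entries in $F$. Fix an injection
$$i\mapsto(\alpha_1(i),\ldots,\alpha_{k-1}(i))$$
from $\{1,\ldots,r\}$ into $\{1,\ldots,b\}^{k-1}$.

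We process the modes $\ell=1,\ldots,k$ in order, preserving (4.1). At the start of step $\ell$, every matrix has $b_{\ell-1}$ rows, and $Z_\ell,\ldots,Z_k$ still consist of original rows.

Cut every matrix other than $Z_\ell$ down to its first $b_\ell$ rows. Let $F'$ be generated over $F$ by the entries of these $k-1$ matrices. Its transcendence degree over $F$ is at most
$$k(r+m)b_\ell\le\delta rb_{\ell-1}.$$
Since $Z_\ell$ contains at least $(1-2\delta)rb_{\ell-1}$ basis entries, it has a row $(z_j)$ and a set $J_\ell\subseteq\{1,\ldots,r\}$ such that $|J_\ell|\ge(1-3\delta)r$ and the $z_i$, $i\in J_\ell$, are algebraically independent over $F'$.

Let $\mathbf y_j$ be the outer product of the $j$th columns of the other $k-1$ matrices. Its entries lie in $F'$, and (4.1) gives $\sum_jz_j\mathbf y_j=0$. The numbers $1$ and $z_i$, $i\in J_\ell$, are linearly independent over $F'$. Hence there is an $F'$-linear map $\psi:\mathbb R\to\mathbb R$ with $\psi(1)=0$ that takes any prescribed values at these $z_i$. Applying it entrywise gives
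$$\sum_j\psi(z_j)\mathbf y_j=0,\qquad\psi(z_j)=0\ \text{ for all }j\text{ of type }\ell. \tag{4.2}$$

If $\ell<k$, replace $Z_\ell$ with $b_\ell$ rows of the form $(\psi(z_j))_j$. Choose the maps $\psi$ so that column $i$ is the coordinate vector $\mathbf e_{\alpha_\ell(i)}$ for each $i\in J_\ell$. By (4.2), identity (4.1) is preserved, and all columns of type $\ell$ in the new $Z_\ell$ vanish. Both features survive the later cuts, which keep at least the first $b$ rows.

Now consider step $k$. We have $\mathbf y_j=0$ for every $j$ of type less than $k$, so only the first $r$ columns contribute to (4.2). For $i\in J_k$, choose $\psi(z_i)=1$ and $\psi(z_{i'})=0$ for the other $i'\in J_k$. This shows that
$$\mathbf y_i\in\operatorname{span}\{\mathbf y_j:\ j\le r,\ j\notin J_k\},$$
a space of dimension at most $3\delta r\le r/8$. But the $\mathbf y_i$ with $i\in J_1\cap\cdots\cap J_k$ are distinct coordinate tensors, and there are at least $(1-3k\delta)r=5r/8$ of them. This is a contradiction. □

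Put $\nu_0:=\lfloor2^kC_0r^{1/(k-1)}\rfloor+1$. The next lemma holds for all subspaces, including those chosen with knowledge of $T$.

LEMMA 4.2. *Let $T$ be as in Theorem 2.2, with $r\ge2kn/\delta$, and let $T=\sum_jY_j$ be any decomposition into rank-one terms. If the subspaces $V_1,\ldots,V_k\subseteq\mathbb R^n$ all have dimension at least $\nu_0$, then more than $\delta r/2$ of the $Y_j$ are not perpendicular to $V_1\otimes\cdots\otimes V_k$.*

*Proof.* Suppose otherwise. Choose $B_\ell\in\mathbb R^{n\times\nu_0}$ with linearly independent columns in $V_\ell$. Then $[\![B_1^\top A_1,\ldots,B_k^\top A_k]\!]$ is a sum of at most $\delta r/2$ outer products. Let $F$ be generated over $\mathbb Q$ by the entries of the $B_\ell$ and of the first components of these products. Its transcendence degree is at most
$$kn\nu_0+\delta r\nu_0/2\le\delta r\nu_0.$$

All $krn$ entries of the $A_\ell$ can be recovered over $F$ from the matrices $B_\ell^\top A_\ell$ and $kr(n-\nu_0)$ further entries. The entries of the $B_\ell^\top A_\ell$ therefore have transcendence degree at least $(k-\delta)r\nu_0$ over $F$. Lemma 4.1 gives $\nu_0\le2^kC_0r^{1/(k-1)}$, contrary to the definition of $\nu_0$. □

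Orthogonality enters only through the following lemma. Its proof follows a familiar principle of geometric sampling: an object consistent with a random sample of constraints violates few of the others; compare [5, 8].

LEMMA 4.3. *Let $Y_j=\mathbf u_j^{(1)}\otimes\cdots\otimes\mathbf u_j^{(k)}$, $j=1,\ldots,m$, be nonzero and mutually orthogonal, with components in $\mathbb R^n$. For $I\subseteq\{1,\ldots,m\}$, put*
$$V_j^{(\ell)}:=\big\{\mathbf u_i^{(\ell)}:\ i\in I,\ \mathbf u_i^{(\ell)}\perp\mathbf u_j^{(\ell)}\big\}^\perp,\qquad\mathcal V_j:=V_j^{(1)}\otimes\cdots\otimes V_j^{(k)}.$$
*For each integer $t\ge8kn$ there is a set $I$ with $|I|\le t$ such that, for every $j$, at most $1+8knm/t$ of the $Y_i$ are not perpendicular to $\mathcal V_j$.*

*Proof.* Put $\eta=8kn/t$, and build $I$ by $t$ independent uniform draws. Fix $j$. The spaces $V_j^{(\ell)}$ shrink as $I$ grows and always contain $\mathbf u_j^{(\ell)}$. Their total dimension can therefore drop fewer than $kn$ times.

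Call $i\ne j$ *active* if $Y_i$ is not perpendicular to the current $\mathcal V_j$. For such $i$, the component $\mathbf u_i^{(\ell)}$ is not perpendicular to $V_j^{(\ell)}$ in any mode $\ell$. On the other hand, $\mathbf u_i^{(\ell)}\perp\mathbf u_j^{(\ell)}$ in some mode. Drawing an active index thus lowers the total dimension.

As long as more than $\eta m$ indices are active, each draw lowers the total dimension with conditional probability greater than $\eta$. The probability that more than $\eta m$ remain active at the end is consequently at most
$$\mathbb P\big(\operatorname{Bin}(t,\eta)<kn\big)\le e^{-t\eta/8}=e^{-kn},$$
by the Chernoff bound. Since $m\le n^k<e^{kn}$, some outcome succeeds for all $j$. □

**4.2. Arbitrary orthogonal decompositions.** We now combine the three lemmas.

*Proof of Theorem 2.2.* Let $T=Y_1+\cdots+Y_m$ with nonzero, mutually orthogonal rank-one terms. Put $\beta=n/r^{1/(k-1)}\ge1$. We must prove
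$$1+m/r\ge c\min\{r/n,\ \beta^{1/k}\}.$$
By decreasing $c$, we may assume that $r/n$ exceeds any given constant. In particular, Lemma 4.2 applies, and $t:=\lfloor\delta r/(2k)\rfloor\ge8kn$. Choose $I$ by Lemma 4.3.

If $1+8knm/t>\delta r/2$, then $m\ge cr^2/n$ and we are done. Otherwise Lemma 4.2 shows that each $j$ has a mode $\ell(j)$ with
$$\dim V_j^{(\ell(j))}<\nu_0.$$

Let $F_0$ be generated over $\mathbb Q$ by the entries of the components of the $Y_i$, $i\in I$. Its transcendence degree is at most $knt\le\delta rn/2$. Each space $V_j^{(\ell(j))}$ is defined by linear equations over $F_0$, so it has a basis in $F_0^n$. For every $j$, adjoin the coordinates of $\mathbf u_j^{(\ell(j))}$ in such a basis. The resulting field $F$ has transcendence degree at most
$$\delta rn/2+m\nu_0$$
over $\mathbb Q$, and every $Y_j$ has a component in $F^n$.

If $m\nu_0>\delta rn/2$, then $m/r\ge c\beta\ge c\beta^{1/k}$. If not, the entries of the $A_\ell$ have transcendence degree at least $(k-\delta)rn$ over $F$. Lemma 4.1 with $\nu=n$ then gives $\beta\le C_0(1+m/r)^k$. In either case (2.2) follows. □

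## 5. Conclusion.

Perpendicularity in one mode makes low rank approximation well posed, and for Gaussian tensors of rank $o(n)$ it costs asymptotically nothing. That range cannot be extended by more than a logarithmic factor. Beyond it, even the globally optimal recursive use of the constraint needs $n^{k-1}$ terms, up to logarithms, to capture any fixed fraction of the tensor. This is as many as suffice for every tensor of the same size, so no improvement in initialization or convergence can remove the loss.

The two theorems differ in scope. Theorem 2.1 concerns approximation and is sharp up to logarithms, but it assumes recursive orthogonality. Theorem 2.2 allows every orthogonal family, but it concerns exact decompositions, and we do not claim that its exponents are optimal. Whether (2.1) holds for all orthogonal families is left open.
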